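# Sharp Regularization Thresholds for Zero-th Order Softmax Attention Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models (LLMs) can be fine-tuned from forward passes alone. To explain this, Deng, Li, Mahadevan and Song analyzed the zero-th order method SPSA on a sum of $n$ ridge-regularized softmax losses over $n$ tokens. Their argument rests on strong convexity, which was known for ridge weight $\lambda>4$. Their iteration bound carries a factor $\exp(O(R^2+\log n))$.

We determine how far the weight can be lowered, and find two sharp thresholds. SPSA converges from every starting point down to $\lambda=4/(27\ln n)$, and can be trapped just below this value. From the origin it converges down to $\lambda=1/\ln^2n$. In both cases the exponential factor disappears. No algorithm passes the second threshold. There, in dimension $O(\log n)$ and with perfectly conditioned matrices, the number of exact forward passes needed jumps from $\mathrm{polylog}(n)$ to $\widetilde\Theta(n^2)$, which is enough to reconstruct the whole loss. At the same threshold, approximating the minimum becomes NP-hard.

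## 1 Introduction

Backpropagation through an LLM needs much more memory than inference. Methods that only evaluate the loss avoid this cost, and they fine-tune LLMs well [MGN+23]. A theory of such methods has to deal with attention [VSP+17], whose rows are outputs of the softmax map
$$\sigma(z):=\langle\exp(z),\mathbf 1_n\rangle^{-1}\exp(z),\qquad z\in\mathbb R^n .$$
Fitting one row to a target gives the following problem.

**Definition 1.1** (Softmax regression [DLS23]). For $b\in\mathbb R^n$, let $\ell_b(z):=\frac12\|\sigma(z)-b\|_2^2$. Given $A\in\mathbb R^{n\times d}$, the task is to minimize $\ell_b(Ax)$.

Deng, Li, Mahadevan and Song sum $n$ such losses and penalize the logits.

**Definition 1.2** (Regularized softmax loss [DLMS23]). For $j\in[n]$, let $A_j\in\mathbb R^{n\times d}$ have rank $d$ and let $\|b_j\|_1\le1$. Let $W=\mathrm{diag}(w)$. For a batch $\mathcal B\subseteq[n]$, put
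$$L(x;\mathcal B):=\sum_{j\in\mathcal B}\Big(\ell_{b_j}(A_jx)+\tfrac12\|WA_jx\|_2^2\Big),\qquad L(x):=L(x;[n]),\qquad L^*:=\min_xL(x).$$
We call each summand a *head*. The *ridge weight* is $\lambda:=\min_iw_i^2>0$, and $\kappa(A):=\max_j\kappa(A_j)$ is the largest condition number.

**Definition 1.3** (SPSA [Spa92], in the form analyzed in [MGN+23, DLMS23]). One iteration draws independent $p_1,\dots,p_k\sim\mathcal N(0,I_d)$ and sets
$$x_{t+1}=x_t-\frac\eta k\sum_{i=1}^k\frac{L(x_t+\rho p_i)-L(x_t-\rho p_i)}{2\rho}\,p_i .$$
For $\rho=0$, the quotient means its limit $\langle\nabla L(x_t),p_i\rangle$.

Suppose that $\|A_j\|\le R$, $\|x\|_2\le R$ and $\lambda\ge\mu/\sigma_{\min}(A_j)$. Theorem 5.6 of [DLMS23] states that SPSA with batch size $B$ reaches error $\epsilon$ after
$$O\Big(M\,\big(1+d^{1.5}\kappa^2(A)/k\big)\,\mu^{-2}B^{-1}\log\frac{L(x_0)-L^*}{\epsilon}\Big),\qquad M=\exp(O(R^2+\log n)),\tag{1}$$
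iterations. The stated hypothesis permits every $\lambda>0$. The proof, however, takes strong convexity from [DLS23], where it is shown for $\lambda\ge4+\mu/\sigma_{\min}^2(A_j)$. We ask how much regularization SPSA really needs, and whether another algorithm can do with less.

### 1.1 Our main result

Define
$$\lambda_{\rm loc}:=\frac4{27\ln n},\qquad\lambda_{\rm glob}:=\frac1{\ln^2n}.$$
Fix $\delta\in(0,1)$ and let $n$ be large in terms of $\delta$.

**Theorem 1.4** (Informal version of Theorems 4.2 and 4.3). *If $\lambda\ge(1+\delta)\lambda_{\rm loc}$, then full-batch SPSA reaches error $\epsilon$ from every $x_0$ in*
$$O\Big((1+d/k)\,\kappa^2(A)\,\kappa^2(W)\,(1+1/\lambda)\log\frac{L(x_0)-L^*}\epsilon\Big)$$
*iterations. From $x_0=0$, the same holds whenever $\lambda\ge(1+\delta)\lambda_{\rm glob}$. At $\lambda=(1-\delta)\lambda_{\rm loc}$, SPSA can remain forever at error $\Omega(n\log n)$.*

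So $M$ can be removed, $d^{1.5}$ can be lowered to $d$, and the weight can tend to zero. Convexity fails in this range (Remark 4.4). The last statement shows that (1) is false under its hypotheses as written.

**Theorem 1.5** (Informal version of Theorems 6.4 and 7.1). *Let $\lambda=(1-\delta)\lambda_{\rm glob}$.*

- *Every randomized algorithm needs $\Omega(n^2/\log n)$ exact loss values, even when $d=O(\log n)$, $\kappa(A)=\kappa(W)=1$, $R=3\sqrt{\ln n}$ and $\ln(1/\epsilon)=2\ln^2n$. This is tight up to logarithmic factors.*
- *For some constant $\epsilon_0>0$, approximating $L^*$ within $\epsilon_0n$ is NP-hard.*

On the instances of the first item, $d$, $\kappa(A)$, $1/\mu$ and $\log(1/\epsilon)$ are all polylogarithmic in $n$. Hence any bound of the form (1), for any algorithm, needs $M\ge n^{2-o(1)}$. If we keep the data and raise the weight to $(1+\delta)\lambda_{\rm glob}$, SPSA needs only $O(\log^5n)$ values.

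The second threshold has a simple meaning. Concentrating on one token takes a logit of about $\ln n$. This costs $\frac\lambda2\ln^2n$ and gains at most about $\frac12$. Above $\lambda_{\rm glob}$, every attention weight at the minimizer is $O(1/n)$. Thus the ridge term guarantees tractability only when it is strong enough to stop every head from concentrating.

Both thresholds are asymptotic in $n$, and we do not optimize how large $n$ must be.

### 1.2 Related work

**Attention theory.** The closest works are [DLS23, DLMS23]. We know of no earlier sharp regularization threshold or query lower bound for their loss. It is known that softmax disperses under bounded logits [VPBP24], and that $\log n$ is the relevant logit scale [CC22, CLPR25]. Part 2 of Lemma 3.1 is a version of this observation. For a single sigmoid neuron, the squared loss can have exponentially many local minima [AHW95] and is NP-hard to minimize [Sim02]. Those results do not locate the regularization at which hardness begins.

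**Zero-th order optimization.** Our descent calculation is the standard one [GL13, NS17, MGN+23], used with a Polyak–Łojasiewicz (PL) inequality [KNS16]. Recent exact-value lower bounds cover convex functions [ZZQL26], smooth strongly convex functions [WZZ+26], and nonconvex functions of low curvature trace [PTJ26]. They use hard functions from general classes, and their bounds are polynomial in $d$. Ours holds within the softmax family and is exponential in $d$. Its last step is the relative-entropy argument for adaptive linear measurements, as in [ACD13]. Its set system is a Nisan–Wigderson design [NW94]. The matching upper bound for unknown matrices is due to Sontag [Son02].

## 2 Preliminary

Section 2.1 fixes notation, and Section 2.2 states the results we import.

### 2.1 Notations

We write $\Lambda:=\ln n$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_H^2:=x^\top Hx$. Throughout, $\delta\in(0,1)$ is fixed and $n\ge n_0(\delta)$. Asymptotic notation may depend on $\delta$ and is uniform over instances. We put
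$$G:=\sum_jA_j^\top A_j,\qquad H:=\sum_jA_j^\top W^2A_j\succeq\lambda G .$$
For a set $F$ of indices, $\chi_F(v):=\prod_{i\in F}v_i$.

A *query* is a pair $(x,\mathcal B)$, with $x\in\mathbb R^d$ unrestricted. It returns the exact real number $L(x;\mathcal B)$. Algorithms are measurable, and may be adaptive and randomized.

### 2.2 Previous Results

**Lemma 2.1** (Theorem 2 in [Son02]). *Let $f:\mathbb R^q\times\mathbb R^d\to\mathbb R$ be real-analytic. There are $2q+1$ points of $\mathbb R^d$ such that, whenever $f(\theta,\cdot)$ and $f(\theta',\cdot)$ agree at these points, they agree everywhere.*

A NAE-3SAT clause is satisfied when its three literals are not all equal. The next lemma combines the quasi-linear PCP theorem [Din07], sparsification [IPZ01], and the usual clause-by-clause reduction from 3SAT.

**Lemma 2.2.** *There is $\epsilon_1>0$ for which it is NP-hard to distinguish satisfiable NAE-3SAT formulas from those in which every assignment violates at least an $\epsilon_1$ fraction of the clauses. Under the Exponential Time Hypothesis (ETH), for every $\zeta>0$, this cannot be done in time $2^{O(K^{1-\zeta})}$ on formulas with at most $K$ variables and clauses.*

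## 3 Analysis for Softmax Function

Section 3.1 bounds the derivatives of $\ell_b$. Section 3.2 derives the two estimates that produce the thresholds.

### 3.1 Bounds on the Derivatives

**Lemma 3.1.** *Given $\|b\|_1\le1$ and $z,v\in\mathbb R^n$, let $p=\sigma(z)$ and $\pi=\|p\|_\infty$. Then:*

- *Part 1. $0\le\ell_b(z)\le2$, $\ \|\nabla\ell_b(z)\|\le2\pi$, and $|v^\top\nabla^2\ell_b(z)v|\le4\sum_ip_iv_i^2\le4\pi\|v\|^2$.*
- *Part 2. $\pi\le2e^{\|z\|}/n$.*
- *Part 3. $\langle\nabla\ell_b(z),z\rangle\ge-\frac4{27}\Lambda-1$.*

*Proof.* **Proof of Part 1.** Let $u_i=v_i-\langle p,v\rangle$ and $V=\sum_ip_iu_i^2\le\sum_ip_iv_i^2$. Along $v$, the first two derivatives of $p_i$ are $p_iu_i$ and $p_i(u_i^2-V)$. Therefore
$$\langle\nabla\ell_b,v\rangle=\sum_i(p_i-b_i)p_iu_i,\qquad v^\top\nabla^2\ell_b\,v=\sum_ip_iu_i^2\big(2p_i-\|p\|^2-b_i+\langle b,p\rangle\big).\tag{2}$$
Since $\|p-b\|\le2$, we have $\ell_b\le2$, and the first sum is at most $2\sqrt{\pi V}\le2\pi\|v\|$. The last bracket in (2) lies in $[-4,4]$.

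**Proof of Part 2.** We may assume $\|z\|\le\Lambda$. Then Jensen's inequality gives $\sum_ie^{z_i}\ge ne^{-\|z\|/\sqrt n}\ge n/2$.

**Proof of Part 3.** Let $\mathsf H=-\sum_ip_i\ln p_i$. For $v=z$ we have $u_i=\ln p_i+\mathsf H$. Hence
$$\begin{aligned}-\langle\nabla\ell_b(z),z\rangle&=\mathsf H\cdot\big(\langle b,p\rangle-\|p\|^2\big)+\sum_i(b_i-p_i)p_i\ln p_i\\&\le\mathsf H\cdot\pi(1-\pi)+2/e\\&\le\pi(1-\pi)^2\Lambda+\tfrac14\ln2+2/e\\&\le\tfrac4{27}\Lambda+1 .\end{aligned}$$
The first step is (2). The second uses $\langle b,p\rangle\le\pi$, $\|p\|^2\ge\pi^2$ and $|p_i\ln p_i|\le1/e$. The third uses Fano's bound $\mathsf H\le\ln2+(1-\pi)\Lambda$. The last maximizes over $\pi$. ∎

Let $r_0:=\Lambda-4\ln\Lambda$. Parts 1 and 2 give
$$\|\nabla^2\ell_b(z)\|\le8/\Lambda^4\qquad\text{whenever }\|z\|\le r_0 .\tag{3}$$

### 3.2 Comparison with a Point near the Origin

**Lemma 3.2.** *Given $\|b\|_1\le1$, $\|z'\|\le1$ and any $z\in\mathbb R^n$, let $\Delta=\|z-z'\|$. Then:*

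- *Part 1. $-\frac{1+o(1)}2\lambda_{\rm glob}\Delta^2\le\ell_b(z)-\ell_b(z')-\langle\nabla\ell_b(z'),z-z'\rangle\le(2+o(1))\lambda_{\rm glob}\Delta^2$.*
- *Part 2. $\langle\nabla\ell_b(z)-\nabla\ell_b(z'),z-z'\rangle\ge-(1+o(1))\lambda_{\rm loc}\Delta^2$.*

*Proof.* If $\|z\|\le r_0$, both parts follow from (3). Otherwise $\Delta\ge r_0-1=(1-o(1))\Lambda$. By Lemma 3.1, every entry of $\sigma(z')$ is $O(1/n)$, so
$$|\langle\nabla\ell_b(z'),z-z'\rangle|=O(\Delta^2/n),\qquad\ell_b(z')\le\tfrac12(1+\|\sigma(z')\|)^2=\tfrac12+o(1).$$
Part 1 now follows from $-\frac12-o(1)\le\ell_b(z)-\ell_b(z')\le2$. Part 2 follows from $\langle\nabla\ell_b(z),z-z'\rangle\ge-\frac4{27}\Lambda-3$, which holds by Parts 1 and 3 of Lemma 3.1. ∎

## 4 Convergence Analysis

Section 4.1 proves a PL inequality without convexity. Section 4.2 applies it to SPSA, and Section 4.3 shows that $\lambda_{\rm loc}$ is sharp. We use the parameters
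$$l_0:=(1+4/\lambda)\|H\|,\qquad\mu_0:=\delta^2\sigma_{\min}(H)/96,\qquad\alpha:=1+(d+1)/k .$$
By Lemma 3.1, $\|\nabla^2L\|\le l_0$ everywhere.

### 4.1 Softmax Loss Satisfies the PL Inequality

**Lemma 4.1.** *Let $\lambda\ge(1+\delta)\lambda_{\rm glob}$. Then:*

- *Part 1. $L$ has a unique minimizer $x^*$. Moreover, $\|A_jx^*\|\le1$ for all $j$, and $L(0)-L^*\le4/(\lambda n)$.*
- *Part 2. If $L(x)-L^*\le\delta/16$, then $\|\nabla L(x)\|^2\ge2\mu_0(L(x)-L^*)$.*
- *Part 3. If $\lambda\ge(1+\delta)\lambda_{\rm loc}$, this inequality holds for every $x$.*

*Proof.* **Proof of Part 1.** On the ellipsoid $\|x\|_G\le1$, (3) gives $\nabla^2L\succeq\frac\lambda2G$. Also
$$|\langle\nabla L(0),x\rangle|\le\frac2n\sum_j\|A_jx\|\le\frac2{\sqrt n}\|x\|_G .$$
So on the ellipsoid,
$$L(x)-L(0)\ge-\frac2{\sqrt n}\|x\|_G+\frac\lambda4\|x\|_G^2\ge-\frac4{\lambda n}.$$
The middle expression is positive on the boundary. Hence the minimizer $x^*$ over the ellipsoid is interior, $\nabla L(x^*)=0$, and $\|A_jx^*\|\le1$.

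Now let $x$ be arbitrary. Sum Part 1 of Lemma 3.2 over the heads, with $z=A_jx$ and $z'=A_jx^*$. Using $G\preceq H/\lambda$ and $1-\frac{1+o(1)}{1+\delta}\ge\frac\delta4$, we get
$$\frac\delta8\|x-x^*\|_H^2\le L(x)-L(x^*)\le3\|x-x^*\|_H^2 .\tag{4}$$
Thus $x^*$ is the unique global minimizer.

**Proof of Parts 2 and 3.** In both cases we claim
$$\langle\nabla L(x),x-x^*\rangle\ge\frac\delta4\|x-x^*\|_H^2 .\tag{5}$$
For Part 3, sum Part 2 of Lemma 3.2 in the same way. For Part 2, (4) gives $\|x-x^*\|_G^2\le1/(2\lambda)\le\Lambda^2/2$. Hence $\|A_jx\|\le r_0$ for all $j$, and (5) follows from (3).

By (5), Cauchy–Schwarz and (4),
$$\|\nabla L(x)\|^2\ge\frac{\delta^2}{16}\sigma_{\min}(H)\|x-x^*\|_H^2\ge2\mu_0(L(x)-L^*).\qquad∎$$

### 4.2 Global Convergence above the Thresholds

**Theorem 4.2** (Formal version of Theorem 1.4, upper bound). *Assume one of the following:*

- *(a) $\lambda\ge(1+\delta)\lambda_{\rm loc}$, $x_0$ is arbitrary, and $\bar\Delta\ge L(x_0)-L^*$.*
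- *(b) $\lambda\ge(1+\delta)\lambda_{\rm glob}$, $x_0=0$, and $\bar\Delta=4/(\lambda n)$.*

*Let $\eta=1/(4\alpha l_0)$ and $T=\lceil(\eta\mu_0)^{-1}\ln(2+40\bar\Delta/\epsilon)\rceil$. Let $\rho\ge0$ be so small that $\mathcal E:=\eta l_0^2\rho^2(d+4)^3$ satisfies $T\mathcal E\le\min\{\epsilon/40,1/n\}$. Then $L(x_T)\le L^*+\epsilon$ with probability at least $0.9$, and*
$$T=O\big((1+d/k)\,\kappa^2(A)\,\kappa^2(W)\,(1+1/\lambda)\log(2+\bar\Delta/\epsilon)\big).$$

*Proof.* Let $\nabla=\nabla L(x_t)$ and $\Delta_t=L(x_t)-L^*$. Write the gradient estimate as $\bar g+e$, where $\bar g=\frac1k\sum_ip_ip_i^\top\nabla$. Gaussian moments give $\mathbb E\bar g=\nabla$ and $\mathbb E\|\bar g\|^2=\alpha\|\nabla\|^2$. Smoothness gives $\|e\|\le\frac{l_0\rho}{2k}\sum_i\|p_i\|^3$, so $2\eta\,\mathbb E\|e\|^2\le\mathcal E$. Therefore
$$\begin{aligned}\mathbb E[\Delta_{t+1}\mid x_t]&\le\Delta_t-\eta\|\nabla\|^2+\eta\big(\tfrac14\|\nabla\|^2+\mathbb E\|e\|^2\big)+l_0\eta^2\big(\alpha\|\nabla\|^2+\mathbb E\|e\|^2\big)\\&\le\Delta_t-\tfrac\eta2\|\nabla\|^2+\mathcal E,\end{aligned}\tag{6}$$
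where the first step uses smoothness and Young's inequality, and the second uses the value of $\eta$. Wherever the PL inequality holds, (6) is at most $(1-\eta\mu_0)\Delta_t+\mathcal E$.

In case (a), this gives $\mathbb E\Delta_T\le\epsilon/20$, and Markov's inequality applies.

In case (b), (6) shows that $\Delta_t+(T-t)\mathcal E$ is a nonnegative supermartingale for $t\le T$. Its initial value is $o(1)$. By the maximal inequality, all $\Delta_t$ are at most $\delta/16$ with probability $1-o(1)$. Let $J_t$ be the indicator that $\Delta_0,\dots,\Delta_{t-1}\le\delta/16$. Then
$$\mathbb E[\Delta_{t+1}J_{t+1}]\le(1-\eta\mu_0)\,\mathbb E[\Delta_tJ_t]+\mathcal E .$$
So $\mathbb E[\Delta_TJ_T]\le\epsilon/20$, and the failure probability is at most $1/20+o(1)$.

Finally, $\|H\|\le\|W\|^2\sum_j\|A_j\|^2$ and $\sigma_{\min}(H)\ge\lambda\sum_j\sigma_{\min}^2(A_j)$. Thus $\kappa(H)\le\kappa^2(W)\kappa^2(A)$, which bounds $T$. ∎

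### 4.3 A Trap below the First Threshold

**Theorem 4.3** (Formal version of Theorem 1.4, lower bound). *Let $\lambda=(1-\delta)\lambda_{\rm loc}$, $W=\sqrt\lambda I$ and $1\le d\le n/2$. There is an instance with identical heads, $\kappa(A)=1$, and a strict local minimizer $x^\circ$, such that:*

- *Part 1. $\|A_j\|,\|x^\circ\|\le3\sqrt\Lambda$, and $L-L^*=\Omega(n\log n)$ on a ball $U$ centered at $x^\circ$.*
- *Part 2. For $\rho=0$, $\eta\le2/(\alpha l_0)$ and any $x_0$ in the concentric ball of half the radius, SPSA stays in $U$ forever with probability at least $3/4$.*

*Proof.* **Proof of Part 1.** Write $x=(s,y)$ with $y\in\mathbb R^{d-1}$. Take $b_j=e_1$ and
$$A_jx=\big(s,\ y/\sqrt2,\ -y/\sqrt2,\ 0,\dots,0\big).$$
Let $\psi(s)=L(s,0)/n$ and $p=e^s/(e^s+n-1)$. Then $\psi=\frac n{2(n-1)}(1-p)^2+\frac\lambda2s^2$, and
$$\psi'=\lambda s-\tfrac n{n-1}\,p(1-p)^2,\qquad\psi''=\lambda+\tfrac n{n-1}\,p(1-p)^2(3p-1).\tag{7}$$
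At $s=\ln\frac{n-1}2$ we have $p=1/3$ and $\psi'<\lambda\Lambda-\frac4{27}<0$. At $s=2\Lambda$ we have $\psi'>0$. So $\psi'$ has a zero $s^\circ$ between these points, and $\psi''(s^\circ)>0$.

Since $L$ is even in $y$, the point $x^\circ=(s^\circ,0)$ is stationary, and its Hessian has no mixed $(s,y)$ terms. Every token except the first has probability at most $1/(n-1)$. By Lemma 3.1, the $y$-block of the Hessian is at least $n(\lambda-\frac4{n-1})I\succ0$.

Choose $U$ of radius at most $1$ on which $\nabla^2L\succ0$. On $U$ we have $L\ge n\lambda s^2/2=\Omega(n\Lambda)$, while $L^*\le L(0)\le n/2$. Multiplying the matrices by $\sqrt\Lambda$ divides $x$ by $\sqrt\Lambda$ and gives the norm bounds.

**Proof of Part 2.** For $x\in U$, we have $\nabla L(x)=\bar H(x-x^\circ)$ with $0\preceq\bar H\preceq l_0I$. Hence $\|\nabla L(x)\|^2\le l_0\langle\nabla L(x),x-x^\circ\rangle$. For $x_t\in U$ it follows that
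$$\mathbb E\big[\|x_{t+1}-x^\circ\|^2\mid x_t\big]\le\|x_t-x^\circ\|^2-\eta(2-\eta\alpha l_0)\langle\nabla L(x_t),x_t-x^\circ\rangle\le\|x_t-x^\circ\|^2 .$$
Apply the maximal inequality to this process, stopped when it leaves $U$. ∎

**Remark 4.4.** The limit $\rho=0$ is the one analyzed in [DLMS23]. By continuity, the trap persists over any finite horizon for small enough $\rho>0$. The heads are identical, so batch gradients have zero covariance, and the same example applies to the single softmax loss of [DLS23]. Taking $p=1/6$ in (7) shows that $L$ can be nonconvex for every $\lambda\le1/20$.

## 5 Gadgets below the Second Threshold

Section 5.1 explains how we fill the unused rows of a head. Section 5.2 forces one coordinate to the scale $\ln n$, and Section 5.3 uses that coordinate to create double wells.

From now on, $W=\sqrt\lambda I$ with $\lambda\Lambda^2=1-\delta+o(1)$. We write $x=(s,y)\in\mathbb R\times\mathbb R^K$, where $d=K+1\le n^{1/4}$.

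### 5.1 Padding

We specify a head by at most $n/2$ *active* rows, a target, and a diagonal matrix $P\succeq0$, called its *padding*. Let $m$ be the largest even integer with $dm^2\le n/4$. For each coordinate $i$, add $m^2$ rows $\pm\sqrt{P_{ii}}\,e_i^\top/m$, half with each sign. All remaining rows are zero. The target is supported on the active rows unless we say otherwise.

The padding adds $P$ to $A_j^\top A_j$. Changing the sign of a coordinate only permutes the padding logits. If $x^\top Px=O(\Lambda^2)$, each padding logit is $O(\Lambda n^{-3/8})$. Pairing opposite rows then gives
$$\sum_{i\text{ not active}}\big(e^{(A_jx)_i}-1\big)=\tfrac12x^\top Px+o(1)=O(\Lambda^2).\tag{8}$$

### 5.2 Anchors

Fix a rational $\beta$ with $\sqrt{1-\delta}<\beta<1$. Let $\varphi(s):=e^s/(e^s+n)$ and $s_0:=\Lambda+\ln\frac\beta{1-\beta}$, so that $\varphi(s_0)=\beta$.

**Definition 5.1.** An *anchor* has one active logit $s$, target $\beta e_1$, and a padding $P$ whose $s$-entry is zero.

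If $x^\top Px=O(\Lambda^2)$, then by (8) the softmax loss of an anchor is
$$\tfrac12(\varphi(s)-\beta)^2+O(\Lambda^2/n).\tag{9}$$

**Lemma 5.2.** *There is $c_1>0$ with the following property. Suppose that*

- *at least $n/3$ heads are copies of an anchor with padding $P$;*
- *the other heads contribute at most $c_1n$ to $L(s_0,0)$.*

*Then every $x$ with $L(x)\le L^*+1$ satisfies $s^2+x^\top Px=O(\Lambda^2)$ and $|s-s_0|\le1$.*

*Proof.* We have $\frac{\lambda n}6(s^2+x^\top Px)\le L(x)\le L(0)+1\le2n+1$, which proves the first claim.

Let $\Psi(s)=\frac12(\varphi(s)-\beta)^2+\frac\lambda2s^2$, so that $\Psi(s_0)=\frac{1-\delta}2+o(1)$. If $s\le\Lambda-\sqrt\Lambda$, then $\Psi(s)\ge\beta^2/2-o(1)$. For larger $s$, the second term of $\Psi(s)$ is at least $\Psi(s_0)-o(1)$, and the first term is at least a positive constant when $|s-s_0|>1$. So for some $c_1>0$,
$$\Psi(s)\ge\Psi(s_0)+4c_1\qquad\text{whenever }|s-s_0|>1 .$$
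All heads are nonnegative. By (9), such an $s$ would give $L(x)-L(s_0,0)\ge\frac n3(4c_1-o(1))-c_1n>1$, a contradiction. ∎

### 5.3 Double Wells

**Definition 5.3.** Let $u$ be a linear form in $y$. The *well pair* on $u$ consists of two heads with target $e_1$ and the same padding. Their active logits are
$$\big(2s\pm\tfrac34u,\ 2s\mp\tfrac14u,\ 2s\mp\tfrac14u,\ 2s\mp\tfrac14u\big).$$

In each head, the squares of the active logits sum to $16s^2+\frac34u^2$. Put $u_0:=\operatorname{arccosh}9\in(2,3)$ and
$$D(u):=\frac{128}3\Big(\frac1{10+6\cosh u}-\frac1{64}\Big)^2 .$$

**Lemma 5.4.** *The following hold.*

- *Part 1. If $s\ge s_0-1$ and $x^\top Px=O(\Lambda^2)$, the two softmax losses of a well pair sum to $\frac{21}{32}+D(u)+O(1/n)$.*
- *Part 2. $D(\pm u_0)=0$, and $D(u)\ge c_0\min\{(|u|-u_0)^2,1\}$ for an absolute constant $c_0>0$.*

*Proof.* **Proof of Part 1.** The active logits have mean $2s$, so their exponentials sum to at least $4e^{2s}=\Omega(n^2)$. By (8), the other tokens have total probability $O(1/n)$. Up to this error, the two losses are $\frac23q_\pm^2$, where $q_\pm=3/(3+e^{\pm u})$.

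Let $\vartheta=1/(10+6\cosh u)$. Then $q_+q_-=9\vartheta$ and $q_++q_-=1+8\vartheta$. Hence
$$q_+^2+q_-^2=1-2\vartheta+64\vartheta^2=\tfrac{63}{64}+64\big(\vartheta-\tfrac1{64}\big)^2 .$$

**Proof of Part 2.** The function $D$ is even and vanishes only at $\pm u_0$. It satisfies $D''(u_0)>0$ and has a positive limit at infinity. ∎

## 6 Lower Bound for Forward Passes

Section 6.1 builds a loss with $2^K$ symmetric minimizers and hides $\Omega(n^2)$ Fourier coefficients in the targets to break the tie. Section 6.2 locates the near-minimizers. Section 6.3 shows that finding a good one requires many queries.

### 6.1 The Hard Instances

Let $r=\lfloor\log_2(n/2)\rfloor$ and $K=16r$. A word in $[16]^r$ agrees in at least $r/2$ places with at most $2^r16^{r/2}=8^r$ words. So a greedy choice gives $2^r$ words that pairwise agree in fewer than $r/2$ places. Identify $[K]$ with $[r]\times[16]$. The graphs of these words are sets $S_1,\dots,S_{2^r}\subseteq[K]$ of size $r$, with pairwise intersections smaller than $r/2$.

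Let $\mathcal F_j=\{F\subseteq S_j:|F|\ge r/2\}$. These families are disjoint. Their union $\mathcal F$ has size $N$, where $n^2/32\le N\le n^2/4$.

Fix a small constant $\gamma>0$, and let $h=\lfloor\gamma n/K\rfloor$. The instance has three kinds of heads.

- **Probes.** For $j\le2^r$, head $j$ has an active logit $\langle a,y\rangle/n$ for each $a\in\{0,\pm1\}^K$ with support exactly $S_j$. We pad it to $A_j^\top A_j=\gamma I$.
- **Wells.** For each $i\in[K]$ there are $h$ well pairs on $y_i$, padded to $A_j^\top A_j=16I$.
- **Anchors.** The remaining $n_a\ge n/3$ heads are anchors, padded to $A_j^\top A_j=I$.

In each case the active rows have a diagonal Gram matrix below the stated one, so the padding exists. Thus $\kappa(A)=1$, and $G=\Gamma I$ for some $\Gamma\le16n$.

For $F\in\mathcal F_j$, define
$$c_F:=\frac n{2^r}\Big(\frac n{u_0}\Big)^{|F|},\qquad\Phi_F(x):=c_F\sum_a\chi_F(a)\,\sigma(A_jx)_a,$$
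where the sum runs over the active rows of probe $j$.

Let $\epsilon=n^{-r-5}$. Given $g\in\mathbb R^{\mathcal F}$ with $\|g\|\le n$, set the active targets of probe $j$ to
$$b_{j,a}:=\epsilon\sum_{F\in\mathcal F_j}c_F\,g_F\,\chi_F(a).$$
Since $c_F\le4n^r$, we have $|b_{j,a}|\le4n^{-5}\sqrt n\,\|g\|\le n^{-3}$. On two zero rows of the probe, put opposite target entries chosen so that $\|b_j\|=1/n$ exactly. Then $\|b_j\|_1\le1$. Call the resulting loss $L_g$.

The two extra entries cancel in $\langle b_j,\sigma(A_jx)\rangle$, and $\|b_j\|$ does not depend on $g$. So for every $x\in\mathbb R^d$ and every batch,
$$L_g(x;\mathcal B)=L_0(x;\mathcal B)-\epsilon\sum_{j\in\mathcal B,\ j\le2^r}\ \sum_{F\in\mathcal F_j}g_F\,\Phi_F(x).\tag{10}$$
Each query is therefore exactly one linear measurement of $g$.

The function $L_0$ is invariant under changing the sign of any $y_i$. Indeed, such a change only swaps the two heads of some well pairs and permutes rows with zero target.

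### 6.2 Location of the Near-Minimizers

**Lemma 6.1.** *For small enough $\gamma$ there is a constant $C_1$ with the following property. If $\|g\|\le n$ and $L_g(x)\le L_g^*+1$, then $x$ belongs to*
$$X:=\big\{(s,y):\ |s-s_0|\le1\ \text{ and }\ \big||y_i|-u_0\big|\le C_1/\Lambda\text{ for all }i\big\}.$$

*Proof.* When $\|x\|=O(\Lambda)$, all logits of a probe are $o(1)$, so its softmax loss is $O(1/n)$. Hence the probes and wells contribute $O(\gamma n)$ to $L_g(s_0,0)$. For small $\gamma$, Lemma 5.2 gives $\|x\|=O(\Lambda)$ and $|s-s_0|\le1$.

At all such points, (9) and Lemma 5.4 give
$$L_g(x)=\frac{n_a}2(\varphi(s)-\beta)^2+h\sum_{i=1}^K\Big(\frac{21}{32}+D(y_i)\Big)+\frac{\lambda\Gamma}2\|x\|^2+O(\Lambda^2).$$
Compare $x$ with the point obtained by replacing $y_i$ with $u_0$. With $\tau=\min\{||y_i|-u_0|,1\}$, we get
$$c_0h\tau^2\le hD(y_i)\le\frac{\lambda\Gamma}2(u_0^2-y_i^2)+O(\Lambda^2)\le\frac{\lambda\Gamma}2u_0^2\,\tau+O(\Lambda^2).$$
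The first step is Lemma 5.4, the second is near-optimality, and the third uses $u_0>2$. Since $h=\Theta(n/\Lambda)$ and $\lambda\Gamma=O(n/\Lambda^2)$, it follows that $\tau=O(1/\Lambda)$. ∎

**Lemma 6.2.** *There is a constant $C_2$ such that:*

- *Part 1. For $x\in X$ and $F\in\mathcal F$, we have $1/C_2\le\chi_F(\operatorname{sign}y)\,\Phi_F(x)\le C_2$.*
- *Part 2. For $\xi\sim\mathcal N(0,I_N)$, with probability $1-o(1)$ we have $\sup_{x\in X}|\langle\xi,\Phi(x)\rangle|\le C_2\sqrt{NK}$.*

*Proof.* **Proof of Part 1.** Let $Z_j=\langle\exp(A_jx),\mathbf 1_n\rangle$. For $F\in\mathcal F_j$, the sum over $a$ factorizes:
$$\Phi_F(x)=\omega_j\prod_{i\in F}q_i,\qquad\omega_j=\frac n{Z_j}\prod_{i\in S_j}\cosh\frac{y_i}n,\qquad q_i=\frac n{u_0}\tanh\frac{y_i}n .$$
The active rows of a probe also come in opposite pairs. As in (8), this gives $Z_j=n+\frac\gamma2\|x\|^2+o(1)$ on $X$. Hence
$$\omega_j=\omega+o(1/n),\qquad\omega:=\frac n{n+\gamma\|x\|^2/2}\in[\tfrac12,1].$$
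Moreover, $q_i$ has the sign of $y_i$, and $|q_i|=1+O(1/\Lambda)$. The claim follows because $|F|\le r=O(\Lambda)$.

**Proof of Part 2.** With probability $1-o(1)$ we have $\|\xi\|\le n$. By Cauchy–Schwarz, replacing every $\omega_j$ with $\omega$ then changes $\langle\xi,\Phi(x)\rangle$ by $o(\sqrt N)$.

It remains to bound $|\sum_F\xi_F\prod_{i\in F}q_i|$ on a cube $[-\bar q,\bar q]^K$ with $\bar q=1+O(1/\Lambda)$. This polynomial is multilinear, so its absolute value is largest at a vertex. At each of the $2^K$ vertices it is a centered Gaussian of variance $O(N)$. A union bound finishes the proof. ∎

### 6.3 The Query Lower Bound

Let $v$ be uniform in $\{\pm1\}^K$, and let $\xi\sim\mathcal N(0,I_N)$ be independent of $v$. Put
$$\chi(v):=(\chi_F(v))_{F\in\mathcal F},\qquad\theta:=6C_2^2\sqrt{K/N},\qquad g:=\xi+\theta\chi(v).$$
The sets in $\mathcal F$ are distinct, so $\mathbb E[\chi(v)\chi(v)^\top]=I_N$.

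**Lemma 6.3.** *With probability $1-o(1)$, we have $\|g\|\le n$, and every $\hat x$ with $L_g(\hat x)\le L_g^*+\epsilon$ satisfies*
$$\hat x\in X\qquad\text{and}\qquad\langle\chi(v),\Phi(\hat x)\rangle\ge N/(2C_2).\tag{11}$$

*Proof.* The norm bound follows from $\sqrt N\le n/2$ and $\theta\sqrt N=O(\sqrt\Lambda)$. Assume it, together with the event in Part 2 of Lemma 6.2.

By symmetry and Lemma 6.1, $L_0$ has a global minimizer $x^v\in X$ whose $y$-part has sign vector $v$. Lemma 6.1 also gives $\hat x\in X$. We have $L_g(\hat x)\le L_g(x^v)+\epsilon$ and $L_0(\hat x)\ge L_0(x^v)$. So (10) yields $\langle g,\Phi(\hat x)\rangle\ge\langle g,\Phi(x^v)\rangle-1$. Therefore
$$\theta\langle\chi(v),\Phi(\hat x)\rangle\ge\theta N/C_2-2C_2\sqrt{NK}-1\ge\theta N/(2C_2),$$
where the first step uses both parts of Lemma 6.2, and the second uses the value of $\theta$. ∎

**Theorem 6.4** (Formal version of Theorem 1.5, queries). *Let $\lambda=(1-\delta)\lambda_{\rm glob}$ and $W=\sqrt\lambda I$. There are matrices $A_1,\dots,A_n$ and a family of targets with the following properties:*

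- *$d=\Theta(\log n)$, $\kappa(A)=1$, and $\Omega(\sqrt\Lambda)\le\|A_j\|\le3\sqrt\Lambda$;*
- *$\|b_j\|_1\le1$, and every minimizer has norm at most $3\sqrt\Lambda$.*

*Consider algorithms that, on each instance of the family, reach error $\exp(-2\ln^2n)$ with probability at least $1/2$.*

- *Part 1. Every such algorithm makes $\Omega(n^2/\log n)$ queries in the worst case, even if it knows $W$ and all $A_j$. If queries also return the gradient, it makes $\Omega(n^2/\log^2n)$.*
- *Part 2. For every instance of Definition 1.2, $n^2+1$ queries determine $L$ when $W$ and the $A_j$ are known. When they are unknown, $O(n^2d)$ queries do.*

*Proof.* Take the instances of Section 6.1. They have $\sqrt\gamma\le\|A_j\|\le4$, and points of $X$ have norm $(1+o(1))\Lambda$. Multiplying all matrices by $\sqrt\Lambda/2$ gives the stated norms and does not affect the number of queries. We argue in the original coordinates. Note that $\exp(-2\Lambda^2)\le\epsilon$.

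**Proof of Part 1.** Suppose the algorithm makes $Q\le1/(4\theta^2)$ queries, and fix its random seed. Answer the queries by formula (10), which makes sense for every $g\in\mathbb R^N$. The algorithm then makes $Q<N$ adaptive linear measurements $\langle f_i,g\rangle$. By Gram–Schmidt we may assume that $f_1,\dots,f_Q$ are orthonormal, replacing any redundant measurement with a new one.

Let $\mathbb P_1$ be the joint law of $v$ and the answers when $g=\xi+\theta\chi(v)$. Let $\mathbb P_0$ be this law when $g=\xi$. Given $v$ and the past, the $i$-th answer is $\mathcal N(\theta\langle f_i,\chi(v)\rangle,1)$ under $\mathbb P_1$ and $\mathcal N(0,1)$ under $\mathbb P_0$. Hence
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)=\frac{\theta^2}2\sum_{i=1}^Q\mathbb E_0\langle f_i,\chi(v)\rangle^2=\frac{Q\theta^2}2\le\frac18 .$$
The first step is the chain rule. The second holds because $v$ is independent of $f_i$ under $\mathbb P_0$. By Pinsker's inequality, the two laws are within $1/4$ in total variation.

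Under $\mathbb P_0$, the output $\hat x$ is also independent of $v$. For $\hat x\in X$ we have $\mathbb E_v\langle\chi(v),\Phi(\hat x)\rangle^2=\|\Phi(\hat x)\|^2\le C_2^2N$. By Chebyshev's inequality, (11) has probability at most $4C_2^4/N$ under $\mathbb P_0$. It therefore has probability at most $1/4+o(1)$ under $\mathbb P_1$.

Average over the seed and apply Lemma 6.3. For some $g$ with $\|g\|\le n$, the success probability is at most $1/4+o(1)$. So a successful algorithm needs more than $1/(4\theta^2)=\Omega(n^2/\log n)$ queries. By (10), a value and a gradient together are $d+1$ linear measurements, which gives the second bound.

**Proof of Part 2.** With $W$ and the $A_j$ known, $L$ equals a known function plus a linear combination of $1$ and the $n^2$ functions $\sigma(A_jx)_i$. Point evaluations span the dual of this finite-dimensional function space, so $n^2+1$ of them suffice. In general, $L$ is analytic in $x$ and in its $n^2d+n^2+n$ parameters, and Lemma 2.1 applies. ∎

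## 7 Lower Bound for Running Time

The same gadgets give hardness at coarse accuracy, even when all the data are given. For comparison, above $\lambda_{\rm glob}$ the value $L(0)$ is within $O(\log^2n/n)$ of $L^*$, by Lemma 4.1.

**Theorem 7.1** (Formal version of Theorem 1.5, running time). *There is $\epsilon_0=\epsilon_0(\delta)>0$ with the following property. Consider approximating $L^*$ within $\epsilon_0n$, on rational instances with $W=\sqrt\lambda I$ and $\lambda\ge(1-\delta)\lambda_{\rm glob}$.*

- *Part 1. This problem is NP-hard.*
- *Part 2. Under ETH, for every $\zeta\in(0,1)$ it has no algorithm running in time $n^{O((\log n)^{1-\zeta})}$, even when $\kappa(A)=O(1)$ and $d=O(\log^2n)$.*

*Proof.* Decreasing $\delta$, we may assume it is rational. Round the weight up so that $\sqrt\lambda$ is rational and $\lambda\Lambda^2=1-\delta+o(1)$. Take a formula from Lemma 2.2 with $K$ variables and $N_c\le K$ clauses, adding unused variables if necessary. Let $n\ge(K+1)^4$.

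**The instance.** Fix a small rational constant $\gamma>0$. Choose a rational $\nu\le1$ with $\nu^2K\le\gamma^2\Lambda^2$ and $\nu=\Theta(\min\{1,\Lambda/\sqrt K\})$. Every head receives the padding $\mathrm{diag}(0,\nu^2I_K)$.

Represent the literals of a clause by forms $u_1,u_2,u_3$, each equal to some $\pm y_i$. For each clause, place $h=\lfloor\gamma n/N_c\rfloor$ well pairs on each of the four forms
$$u_1,\qquad u_2,\qquad u_3,\qquad u_1+u_2+u_3 .$$
The remaining $n_a=n-8N_ch$ heads are anchors. All entries are rational, and $\kappa(A)=O(1/\nu)$. Put
$$V_0:=\frac{21}8N_ch+\frac{1-\delta}2\,(n_a+128N_ch).$$

**Completeness.** Let $v\in\{\pm1\}^K$ satisfy the formula. At $x=(s_0,u_0v)$, all four forms of every clause equal $\pm u_0$. By (9) and Lemma 5.4,
$$L^*\le V_0+\tfrac12\lambda n\nu^2u_0^2K+o(n)\le V_0+5\gamma^2n+o(n).$$

**Soundness.** Suppose every assignment violates at least $\epsilon_1N_c$ clauses, and let $(s,y)$ minimize $L$. The wells contribute $O(\gamma n)$ to $L(s_0,0)$. For small $\gamma$, Lemma 5.2 gives $|s-s_0|\le1$ and $\nu^2\|y\|^2=O(\Lambda^2)$. In particular, $\lambda s^2=1-\delta+o(1)$.

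Consider a clause violated by $\operatorname{sign}y$, with ties broken arbitrarily. Either some literal has $||u_i|-u_0|\ge1$, or all three literals have the same sign and
$$|u_1+u_2+u_3|\ge3(u_0-1)\ge u_0+1 .$$
In both cases, one of the four forms has $D\ge c_0$. By (9) and Lemma 5.4,
$$L^*\ge V_0+c_0\epsilon_1N_ch-o(n)=V_0+c_0\epsilon_1\gamma n-o(n).$$

Take $\gamma\le c_0\epsilon_1/10$ and $\epsilon_0=c_0\epsilon_1\gamma/5$. An approximation within $\epsilon_0n$ then separates the two cases.

For Part 1, choose $n=(K+1)^4$. For Part 2, choose $n=2^{\lceil\sqrt K\rceil}$. Then $\nu=\Theta(1)$, $\kappa(A)=O(1)$ and $d=O(\log^2n)$. The assumed algorithm would separate the two cases in time $2^{O(K^{1-\zeta/2})}$, contradicting Lemma 2.2. ∎
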